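# The Oracle–Embedding Gap: Sharp Limits of Creativity Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional Creative Reasoning (DCR) protects diversity among correct reasoning traces with a positive semidefinite (PSD) similarity kernel. We determine the worst-case cost of building that kernel from embeddings instead of oracle strategy labels, for binary utility and no KL term. Suppose there are $L$ strategies, with cosine similarity at least $\sigma$ within a strategy and at most $s$ across strategies, for fixed $0<s<\sigma<1$. Put $\kappa=\log\sigma/\log s$.

First, in every dimension at least $C\log^3(kL)$, one instance limits all nonconstant, continuous, rotation-invariant PSD kernels to $O((kL)^{(1-\kappa)/(2-\kappa)})$ expected distinct strategies in $k$ samples. Another limits their effective number of strategies to $O((L\log L)^{1-\kappa})$. Second, on sufficiently large trace spaces, the same worst-case limits hold for every unit-diagonal PSD kernel that is chosen before the verifier and is bounded away from one on dissimilar traces. Third, explicit polynomial kernels attain both rates when the entropy weight is small. Gaussian kernels have a strictly worse exponent, which we also determine.

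## 1 INTRODUCTION

**A creativity kernel works best when it already knows the strategies.** Ruiz Luyten and van der Schaar (2026) counter diversity collapse by penalizing a quadratic similarity energy on verified-correct traces. Their convergence theorem needs a PSD kernel. Their theorem on repelling strategies needs a block-constant one, which encodes the strategy labels. For practical use they recommend cosine or Gaussian kernels on embeddings.

The substitution matters in their experiments. On Game of 24, an oracle kernel raises coverage@8 from 2.47 to 2.92, while an embedding kernel reaches 2.51.

**A good embedding is not enough.** Take orthonormal vectors $z,e_1,e_2,\dots$. Place four strategies at $\sqrt{0.2}\,z+\sqrt{0.8}\,e_i$ for $i\le4$, and any number of others at $\sqrt{0.8}\,z+\sqrt{0.2}\,e_i$ for $i>4$. No two have cosine above $0.8$.

Under the uniform distribution on the first four, every strategy has average cosine exactly $0.4$ with a sample. The Gram matrix is positive definite, so this distribution is the unique minimizer of the cosine energy. All other strategies receive zero mass. A narrower kernel repairs this example, but narrow kernels count paraphrases as different ideas.

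**Our question.**

> *If a cosine threshold identifies the strategies without error, how many of them can the best PSD kernel be guaranteed to preserve?*

**Our answer.** The guaranteed fraction is polynomially small, and we find it up to constants. Suppose, for example, that paraphrases have cosine at least $0.8$ and distinct strategies have cosine at most $0.64$. In $L$ samples, the oracle kernel shows $\Theta(L)$ of the $L$ strategies. In high dimension, the best rotation-invariant PSD kernel guarantees $\Theta(L^{2/3})$, the best Gaussian kernel $\Theta(L^{8/13})$, and the cosine kernel $\Theta(1)$.

**Contributions.**

1. **A barrier that tuning cannot remove.** In polylogarithmic dimension, a single instance defeats every nonconstant, continuous, rotation-invariant PSD kernel, at every kernel strength and entropy weight.
2. **An extension to learned kernels.** On large trace spaces, the barrier holds for every unit-diagonal PSD matrix that uniformly distinguishes dissimilar traces and is fixed before the verifier.
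3. **A matching construction.** At small entropy weight, the profile $t^j(1+t)/2$, for a suitable odd $j$, is worst-case optimal up to constants in both classes.

**Roadmap.** Section 2 reviews earlier work, and Section 3 sets up the model. Sections 4 and 5 state the barriers and the matching construction. Section 6 concludes. Appendices A–C contain the proofs.

## 2 RELATED WORK

**Diversity-aware post-training.** The closest result is Theorem C.8 of Ruiz Luyten and van der Schaar (2026), which treats block-constant kernels. Their Theorem C.9 bounds score differences for general kernels but gives no coverage guarantee. Other remedies rebalance identifiable outcomes (Sinha et al., 2026; Lochab et al., 2026). Gao et al. (2026) show that group-relative baselines weaken pairwise diversity bonuses. The loss studied here remains when the objective is optimized exactly.

**Exclusion by similarity.** Minimizing a similarity energy amounts to maximizing Rao's (1982) quadratic entropy. It is known that the optimizer can discard species (Pavoine et al., 2005; Leinster and Meckes, 2016), and our opening example is an instance of this. A related ecological idea is limiting similarity (MacArthur and Levins, 1967).

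**Limits of similarity amplification.** Lower bounds for locality-sensitive hashing use the fact that collision probabilities cannot fall abruptly with distance (Motwani et al., 2007; O'Donnell et al., 2014). We borrow the device of expanding a kernel by degree with nonnegative weights. Raising inner products to a power to widen a gap is also standard, and it produces ratios of logarithms like $\kappa$ (Valiant, 2015; Karppa et al., 2018).

**Where this work differs.** Those results show that exclusion can occur, or they constrain individual similarity values. We bound the diversity of the resulting equilibrium, optimized over the kernel, from both sides. To our knowledge, no minimax rate for this quantity was known.

## 3 SEPARATED BANKS AND BALANCED POLICIES

### 3.1 Strategies in Embedding Space

Fix $0<s<\sigma<1$. Positive constants $c,C$ depend only on $s,\sigma$ and may change between occurrences.

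A *bank* is a finite set $\mathcal C$ of correct traces, each with a unit embedding vector, partitioned into $L\ge3$ *lumps*, one per strategy. It is *separated* if cosines are at least $\sigma$ within lumps and at most $s$ across lumps.

For a distribution $q$ on $\mathcal C$ with lump masses $r_1,\dots,r_L$, we use the two diversity metrics of the DCR paper:

$$\operatorname{cov}_k(q)=\sum_\ell\big(1-(1-r_\ell)^k\big),\qquad N_{\rm eff}(q)=e^{H[r]}.$$

Uniform lump masses give $\operatorname{cov}_k=\Theta(\min\{k,L\})$ and $N_{\rm eff}=L$.

### 3.2 The Equilibrium

With binary utility and no KL term, DCR maximizes

$$\rho(p)-\lambda\beta\,p^\top K_{\rm eff}\,p+A\,H[p],\qquad A>0,\quad\lambda\beta\ge0,$$

over distributions $p$ on all $S$ traces. Here $\rho(p)$ is the correct mass. The matrix $K_{\rm eff}$ equals a PSD kernel $K$ on $\mathcal C\times\mathcal C$ and vanishes elsewhere.

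The maximizer is unique and interior. Let $\rho$ be its correct mass and $q$ its conditional distribution on $\mathcal C$. The first-order conditions give

$$A\log\frac{q_x}{q_y}=2\lambda\beta\rho\,\big((Kq)_y-(Kq)_x\big)\tag{1}$$

(Ruiz Luyten and van der Schaar, 2026, Theorem C.2). We call $(Kq)_x$ the *crowding* of trace $x$.

**Definition 3.1 (Balanced policy).** A distribution $q$ is *balanced* for $K$ if $q_x>q_y$ implies $(Kq)_x\le(Kq)_y$.

By (1), DCR equilibria are balanced for all $\lambda\beta$ and $A$. Minimizers of $q^\top Kq$ are balanced too. So are solutions of $A\log q_x=h((Kq)_x)+\text{const}$ for any nonincreasing $h$. Our barriers use only balance, so they also cover nonlinear bonuses based on a kernel density.

### 3.3 Kernels and Rates

A rotation-invariant kernel has the form $K(x,y)=f(\cos(x,y))$, and we call $f$ its *profile*. A *Gaussian mixture* has profile $\int e^{-\gamma(1-t)}\mu(d\gamma)$ for a finite positive measure $\mu$ on $[0,\infty)$.

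Define

$$\kappa=\frac{\log\sigma}{\log s},\qquad \kappa_G=\frac{1-\sigma}{1-s}.$$

Since $\log(1/t)/(1-t)$ is strictly decreasing, $0<\kappa<\kappa_G<1$. The two rates are

$$\Gamma_\kappa(k,L)=\min\Big\{k,\ L,\ (kL)^{\frac{1-\kappa}{2-\kappa}}\Big\},\qquad N_\kappa(L)=(L\log L)^{1-\kappa}.$$

## 4 COLLAPSE UNDER PSD KERNELS

### 4.1 One Bank Defeats Every Rotation-Invariant Kernel

**Theorem 4.1 (Embedding barrier).** *Let $k\ge1$, $L\ge3$ and $d\ge C\log^3(kL)$. There are two separated banks in the unit sphere of $\mathbb R^d$, each with $L$ lumps and at most $CL(k+\log L)$ traces, with the following property. For every nonconstant continuous profile that is PSD on that sphere, every balanced policy satisfies*

$$\operatorname{cov}_k\le C\,\Gamma_\kappa(k,L)\ \text{ on the first bank},\qquad N_{\rm eff}\le C\,N_\kappa(L)\ \text{ on the second}.$$

*If profiles are restricted to nonconstant Gaussian mixtures, the statement holds with $\kappa_G$ in place of $\kappa$.*

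**Interpretation.** The banks are fixed first, so the profile and hyperparameters may be tuned with full knowledge of the labels. Each bank has many *core* strategies with one wording each, and fewer *fringe* strategies with many wordings. A wide kernel finds the core crowded and moves mass to the fringe. A narrow kernel counts each wording separately and also moves mass to the fringe. Every admissible profile is a constant plus a mixture of these two types, so combining bandwidths does not help.

**Corollary 4.2 (A fixed profile has bounded capacity).** *Let $f$ be strictly increasing on $[0,1]$, whether PSD or not. There is $n=n(f,s,\sigma)$ such that, for all $k$ and all $L>n+1$, some separated bank with $L$ lumps, in sufficiently high dimension, has $\operatorname{cov}_k\le n+1$ and $N_{\rm eff}\le3n$ at every balanced policy.*

This covers the shifted cosine kernel and every Gaussian kernel of fixed bandwidth.

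### 4.2 Learned Kernels Face the Same Barrier

DCR first chooses a semantic kernel and then gates it by a verifier. We now let that kernel be a general PSD matrix. The trace space is $[V]^T$ with normalized one-hot embeddings, so the cosine of two strings is the fraction of positions at which they agree.

Call $K$ *$\eta$-discriminating* if $K(x,x)=1$ for all $x$, and $K(x,y)\le1-\eta$ whenever $\cos(x,y)\le s$. This quantifies the DCR design requirement that the kernel tell different strategies apart.

**Theorem 4.3 (General barrier).** *Fix $k\ge1$, $L\ge3$ and $\eta\in(0,1)$. Let $T$ be sufficiently large, and then let $V$ be sufficiently large. For every $\eta$-discriminating PSD kernel on $[V]^T$, there are two separated banks in $[V]^T$, each with $L$ lumps, such that every balanced policy has $\operatorname{cov}_k\le C\,\Gamma_\kappa(k,L)$ on the first and $N_{\rm eff}\le C\,N_\kappa(L)$ on the second. The constant $C$ does not depend on $\eta$.*

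**Interpretation.** The designer may inspect every trace and choose every matrix entry. The proof finds a region on which that matrix is nevertheless almost a function of cosine alone, and places the correct set there.

## 5 AN OPTIMAL CREATIVITY KERNEL

### 5.1 Matching the Barrier

For $b\in(0,1)$, let $j$ be the least odd positive integer with $s^j\le b$, and put

$$f_b(t)=\tfrac12\big(t^j+t^{j+1}\big).$$

This profile is PSD in every dimension by the Schur product theorem. The even power keeps the energy of a concentrated policy from cancelling. The odd power keeps nearly opposite embeddings from counting as similar.

**Theorem 5.1 (Matching guarantee).** *Run DCR with profile $f_b$, with $\lambda\beta=1/4$ and $0<A\le b/(4\log S)$. On every separated bank with $L$ lumps, in any dimension, the equilibrium has incorrect mass at most $S^{1-2/b}$. Moreover:*

*(i) if $b=(kL)^{-1/(2-\kappa)}$, then $\operatorname{cov}_k\ge c\,\Gamma_\kappa(k,L)$;*

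*(ii) if $b=1/(L\log L)$, then $N_{\rm eff}\ge c\,N_\kappa(L)$.*

*The Gaussian profile $b^{(1-t)/(1-s)}$ satisfies the same statements with $\kappa_G$ in place of $\kappa$.*

**Takeaway.** With oracle labels, $\Theta(L)$ samples reveal a constant fraction of the strategies. With the best kernel in either class of Section 4, the worst-case requirement is $\Theta(L^{1/(1-\kappa)})$ samples.

### 5.2 What Must Be Given Up to Do Better

Each of the following kernels equals the oracle kernel on every separated bank.

1. **A kernel that is not always PSD.** The threshold kernel $\mathbf 1\{\cos(x,y)>s\}$ can be evaluated on a sampled pair. On banks that are not separated it can be indefinite, and the DCR convergence theorem then does not apply.
2. **A kernel built after verification.** Let $B_x$ be the set of correct traces whose cosine with $x$ exceeds $s$. The kernel $|B_x\cap B_y|/\sqrt{|B_x||B_y|}$, a shared-neighbor similarity in the spirit of Jarvis and Patrick (1973), is always PSD. Evaluating it requires the verified bank.

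Fixed-bank reweighting can therefore avoid the barrier. The barrier concerns a PSD kernel specified in advance and evaluated pair by pair, as in the online form of DCR.

## 6 CONCLUDING INSIGHTS

An oracle–embedding gap can persist even when the embedding makes no clustering errors. Positive semidefiniteness, which gives DCR its convergence guarantee, also limits how sharply a kernel can separate paraphrases from neighboring strategies.

| Kernel class | $\operatorname{cov}_L$ | $N_{\rm eff}$ |
|---|---|---|
| Fixed strictly increasing profile | $\Theta(1)$ | $\Theta(1)$ |
| Tuned Gaussian mixture | $\Theta(L^{(2-2\kappa_G)/(2-\kappa_G)})$ | $\Theta((L\log L)^{1-\kappa_G})$ |
| Best PSD kernel in the classes of Section 4 | $\Theta(L^{(2-2\kappa)/(2-\kappa)})$ | $\Theta((L\log L)^{1-\kappa})$ |
| Oracle labels, $A\to0$ | $\Theta(L)$ | $L$ |

Table 1: **Worst-case diversity on separated banks with $L$ strategies, in high dimension.** Constants in the first row depend on the profile.

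**Scope and limitations.** The rates are worst-case and their constants are not optimized, so they do not predict the size of the gap at $k=8$. We do not treat a KL term with a nonuniform reference policy. Theorem 4.1 leaves dimensions below $C\log^3(kL)$ open. Theorem 4.3 needs a very large vocabulary, and we do not know whether its discrimination assumption can be removed. Tuning the optimal kernel uses $L$.

## References

A. Brunel and L. Sucheston. On B-convex Banach spaces. *Mathematical Systems Theory*, 1974.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

J. Gao, Y. Shi, P. Hu, and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.

R. A. Jarvis and E. A. Patrick. Clustering using a similarity measure based on shared near neighbors. *IEEE Transactions on Computers*, 1973.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

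M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Transactions on Algorithms*, 2018.

T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.

A. Lochab, B. Li, and R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.

R. MacArthur and R. Levins. The limiting similarity, convergence, and divergence of coexisting species. *American Naturalist*, 1967.

R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.

C. Müller. *Spherical Harmonics*. Springer, 1966.

R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory*, 2014.

S. Pavoine, S. Ollier, and D. Pontier. Measuring diversity from dissimilarities with Rao's quadratic entropy: Are any dissimilarities suitable? *Theoretical Population Biology*, 2005.

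F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 1930.

C. R. Rao. Diversity and dissimilarity coefficients: A unified approach. *Theoretical Population Biology*, 1982.

M. Ruiz Luyten and M. van der Schaar. The reasoning–creativity trade-off: Toward creativity-driven problem solving. *AISTATS*, 2026.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 1942.

A. Sinha, S. Elango, and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

# Supplementary Materials

Appendix A constructs the hard bank and proves Theorem 4.1 and Corollary 4.2. Appendix B transfers the construction to general kernels. Appendix C proves Theorem 5.1 and can be read independently.

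## A PROOF OF THE EMBEDDING BARRIER

### A.1 The core–fringe bank

Fix a real $D\ge2$ and positive integers $n,m$ with $L\ge n+2$. Write

$$t_i=s^{1+i/D}\quad(1\le i\le8),\qquad \sigma_i=\sigma^{1-i/(2D)}\quad(i=1,2).$$

Thus $s^5\le t_8<\dots<t_1<s<\sigma<\sigma_1<\sigma_2<1$.

A *core–fringe bank* has $L-n$ core lumps of one trace each and $n$ fringe lumps of $m$ traces each. Its cosines lie in the following ranges.

| Pair of distinct traces | Allowed range | Target |
|---|---|---|
| core, core | $[t_2,s]$ | $t_1$ |
| core, fringe | $[t_5,t_2]$ | $t_4$ |
| different fringe lumps | $[t_8,t_6]$ | $t_7$ |
| same fringe lump | $[\sigma,\sigma_2]$ | $\sigma_1$ |

Such a bank is separated. Each target is at distance at least $c/D$ from the ends of its range. Let $M=L-n+nm$ be the number of traces.

**Lemma A.1 (Realizability).** *There is a random assignment of one token to each trace under which every pair agrees with its target probability. Consequently, a core–fringe bank exists in every dimension $d\ge CD^2\log M$.*

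*Proof.* Assign tokens in three stages.

1. With probability $t_1$, give the token $\star$ to all core traces. On that event, give $\star$ to each entire fringe lump independently with probability $t_4/t_1$.
2. Give each remaining fringe lump one fresh shared token with probability $(\sigma_1-t_4)/(1-t_4)$.
3. Give each remaining trace its own fresh token.

The four agreement probabilities are $t_1$, $t_4$, $t_4^2/t_1=t_7$ and $\sigma_1$.

The target matrix is thus an average of PSD matrices with unit diagonal, so it is a Gram matrix of unit vectors. By the Johnson–Lindenstrauss (1984) lemma, any $M$ unit vectors can be replaced by unit vectors in dimension $O(\delta^{-2}\log M)$ with inner products changed by at most $\delta$. Take $\delta=c/D$. □

If the core has total mass $w$, then counting draws from the core and using the chain rule for entropy give

$$\operatorname{cov}_k\le n+kw,\qquad N_{\rm eff}\le2nL^{w}.\tag{2}$$

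### A.2 Wide and narrow profiles

Fix $b>0$. Call a profile $f$

- *wide* if it is strictly increasing on $[t_8,1]$ and $f(\sigma_2)-f(t_6)\le n\,(f(t_5)-f(t_6))$;
- *narrow* if $f(1)=1$, $|f|\le2b$ on $[t_8,s]$, and $f\le nb$ on $[\sigma,\sigma_2]$.

**Lemma A.2 (Crowding comparison).** *Let $q$ be any distribution on a core–fringe bank. Let $y$ be a least probable trace in a least probable fringe lump, so that $q_y\le1/(nm)$. For every core trace $x$,*

$$(Kq)_x-(Kq)_y\ \ge\ \begin{cases}(f(1)-f(t_2))\,(q_x-q_y)&\text{if }f\text{ is wide},\\ q_x-q_y-5b&\text{if }f\text{ is narrow}.\end{cases}$$

*Proof.* Let $w$ be the core mass, and let $r\le(1-w)/n$ be the mass of the lump of $y$.

Suppose $f$ is wide, and put $\Delta=f(1)-f(t_2)$. Monotonicity gives

$$(Kq)_x\ge q_x\Delta+wf(t_2)+(1-w)f(t_5),$$

$$(Kq)_y\le q_y\Delta+wf(t_2)+(1-w)f(t_6)+r\big(f(\sigma_2)-f(t_6)\big).$$

The last term is at most $(1-w)(f(t_5)-f(t_6))$. Subtracting proves the first case.

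If $f$ is narrow, then $(Kq)_x\ge q_x-2b$ and $(Kq)_y\le q_y+rnb+2b\le q_y+3b$. □

The trace $y$ does not depend on the profile. These inequalities can therefore be summed over a mixture.

### A.3 Every basic profile is wide or narrow

Take $\psi(t)=\log(1/t)$ for the general case and $\psi(t)=1-t$ for the Gaussian case. Set

$$a=e^{-D\psi(\sigma)},\qquad b=e^{-D\psi(s)},\qquad n=\lceil C_1a/b\rceil,\qquad m=\lceil1/a\rceil,\tag{3}$$

where $C_1\ge1$ is a sufficiently large constant. Then $a=b^\kappa$ in the general case and $a=b^{\kappa_G}$ in the Gaussian case. In both, $1/(nm)\le b$.

**Lemma A.3 (Powers and Gaussians).** *The profile $e^{-\gamma\psi}$ is wide for $0<\gamma\le D$ and narrow for $\gamma>D$.*

*Proof.* Put $X=\psi(t_6)-\psi(\sigma_2)$ and $Y=\psi(t_6)-\psi(t_5)$, so $X>Y>0$. For $f=e^{-\gamma\psi}$,

$$\frac{f(\sigma_2)-f(t_6)}{f(t_5)-f(t_6)}=\frac{e^{\gamma X}-1}{e^{\gamma Y}-1}.\tag{4}$$

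This ratio increases with $\gamma$, because it is the chord slope of the convex function $z^{X/Y}$ between $1$ and $e^{\gamma Y}$.

On $[s^5,1]$, $|\psi'|$ lies between positive constants. Hence $X\le\psi(s)-\psi(\sigma)+C/D$ and $Y\ge c/D$. So (4) is at most $Ca/b$ for $\gamma\le D$.

For $\gamma>D$ we have $0\le f\le e^{-D\psi}$. This is at most $b$ on $[t_8,s]$ and at most $Ca$ on $[\sigma,\sigma_2]$. Taking $C_1$ large proves both claims. □

Let $P_j^d$ be the degree-$j$ Gegenbauer polynomial for the unit sphere of $\mathbb R^d$, normalized by $P_j^d(1)=1$. Schoenberg (1942) proved that a continuous profile is PSD on this sphere exactly when it equals $\sum_jw_jP_j^d$ with $w_j\ge0$ and $\sum_jw_j<\infty$. We also use the classical identities

$$P_j^d(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Z\big)^j,\qquad (P_j^d)'=\frac{j(j+d-2)}{d-1}\,P_{j-1}^{d+2},$$

where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$ (Müller, 1966). The odd moments of $Z$ vanish, and $\mathbb EZ^{2l}\le(2l-1)!!/(d-1)^l$.

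**Lemma A.4 (Finite dimension).** *Take $\psi(t)=\log(1/t)$ and $d\ge CD^2$. Then $P_j^d$ is wide for $1\le j\le D$ and narrow for $j>D$.*

*Proof.* Let $t\in[s^5,1]$. For $j\le D$, expanding the first identity gives

$$\Big|\frac{P_j^d(t)}{t^j}-1\Big|\le\sum_{l\ge1}\binom j{2l}\frac{(2l-1)!!}{(t^2(d-1))^l}\le\exp\Big(\frac{j^2}{2t^2(d-1)}\Big)-1\le\frac12.$$

Apply this estimate to $P_{j-1}^{d+2}$. The derivative identity yields

$$\tfrac12\,jt^{j-1}\le(P_j^d)'(t)\le3\,jt^{j-1}.$$

Thus $P_j^d$ is strictly increasing, and its ratio of increments in (4) is at most six times that of $t^j$. It is wide once $C_1$ is large enough.

For $j>D$, use $t^2+(1-t^2)Z^2\le1$ and the moment bound:

$$|P_j^d(t)|\le\mathbb E\big(t^2+(1-t^2)Z^2\big)^{D/2}\le t^D\,\mathbb Ee^{DZ^2/(2t^2)}\le t^D\Big(1-\frac D{t^2(d-1)}\Big)^{-1/2}\le2t^D.$$

This is at most $2b$ on $[t_8,s]$ and at most $2a/\sigma\le nb$ on $[\sigma,\sigma_2]$. □

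### A.4 Completing the proofs

*Proof of Theorem 4.1.* We write the general case. The Gaussian case uses $\psi(t)=1-t$ and $\kappa_G$ throughout.

*Step 1: parameters.* Put $b_0=(kL)^{-1/(2-\kappa)}$ for the first bank and $b_0=1/(L\log L)$ for the second. Take $D=2+\log(1/b_0)/\psi(s)$ and use (3). Then

$$b=\Theta(b_0),\qquad n\le Cb_0^{\kappa-1},\qquad M\le L+C/b_0,\qquad D\le C\log(kL).$$

If $L\le n+1$, take $L$ nearly orthogonal single traces. Both metrics are then at most $n+1$, which suffices. Otherwise Lemma A.1 supplies a core–fringe bank in dimension $d$.

*Step 2: every core trace is light.* By Schoenberg's theorem and Lemmas A.3–A.4, an admissible profile is a constant plus a nonzero nonnegative mixture of wide and narrow profiles.

Suppose a core trace has $q_x>6b$. Since $q_y\le b$, Lemma A.2 gives $(Kq)_x>(Kq)_y$ for every nonconstant component, and hence for the whole profile. This contradicts balance. So the core mass satisfies $w\le6Lb$.

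*Step 3: counting.* On the first bank, (2) gives

$$\operatorname{cov}_k\le C\big(b_0^{\kappa-1}+kLb_0\big)=2C\,(kL)^{\frac{1-\kappa}{2-\kappa}},$$

and $\operatorname{cov}_k\le\min\{k,L\}$ always holds. On the second bank, $w\le6/\log L$, so $N_{\rm eff}\le2e^6n\le C(L\log L)^{1-\kappa}$. □

*Proof of Corollary 4.2.* Take $D=2$, choose $n$ large enough that $f$ is wide, and take $m=kL^2$. Balance and Lemma A.2 force $q_x\le q_y\le1/m$ for every core trace. Hence $w\le1/(kL)$. Apply (2) and $L^{1/L}\le3/2$. □

## B PROOF OF THE GENERAL BARRIER

We use a Ramsey limit in the style of spreading models (Brunel and Sucheston, 1974), followed by a decomposition of Efron–Stein (1981) type.

Treat each of the two banks separately. Choose $D,n,m,b,M$ as in Appendix A.4, with $\psi(t)=\log(1/t)$. If $L\le n+1$, use $L$ distinct constant strings. Otherwise set

$$\epsilon=\frac{b\eta}8,\qquad \zeta=\sqrt{\sigma_2},\qquad \tau=\frac{(1-\zeta)\epsilon^2}{4M^2}.$$

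Fix $T$ large in terms of these quantities, as required in Step 5. Suppose that for infinitely many $V$ there is an $\eta$-discriminating PSD kernel $K_V$ for which the required bank does not exist.

**Step 1: an order-invariant limit.** Ramsey's (1930) theorem says that if the subsets of a given size of a sufficiently large set receive boundedly many colors, then some subset of any prescribed size is homogeneous.

Fix an integer $h\ge2$. Identify each $2T$-element subset of $[V]$ with $[2T]$ in increasing order. Color it by the matrix of $K_V$ on strings over that subset, rounded to multiples of $1/h$. The number of colors does not depend on $V$. For large $V$ there is therefore a homogeneous set of $hT+2T$ tokens.

Split its first $hT$ tokens into $T$ consecutive blocks of size $h$. Embed $[h]^T$ in $[V]^T$ by using block $i$ at position $i$. This preserves cosines.

Two embedded strings $x,y$ use at most $2T$ tokens. Pad this set to size $2T$ using the last tokens of the homogeneous set. The ranks of the tokens of $x$ and $y$ are determined by the signs $\operatorname{sgn}(x_i-y_i)$. So their kernel value is within $1/h$ of a function of those signs.

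There are finitely many sign vectors, so these functions converge along a subsequence as $h\to\infty$. The limit defines a kernel $G$ on $\mathbb N^T$ that depends only on the signs. Every finite submatrix of $G$ is a limit of submatrices of the $K_V$ on strings with the same cosines. In particular, $G$ is PSD and $\eta$-discriminating.

**Step 2: only agreement matters.** Represent $G$ by unit vectors. Fix strings $x,y$ and a position $i$. Let $u_l$ and $v_l$ represent $x$ and $y$ with their $i$th tokens replaced by $l$.

By symmetry of $G$, the inner product $\langle u_l,u_{l'}\rangle$ is the same for all $l\ne l'$. The averages of $u_l$ over $\{1,\dots,h\}$ and over $\{h+2,\dots,2h+1\}$ therefore differ by at most $2/\sqrt h$ in norm.

Their inner products with $v_{h+1}$ are the values of $G$ for the two nonzero signs at position $i$. Letting $h\to\infty$ shows that these values are equal. Hence $G(x,y)=g(W)$ for some function $g$, where $W=\{i:x_i=y_i\}$.

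**Step 3: nonnegative weights.** By Möbius inversion, write $g(W)=\sum_{U\subseteq W}w_U$. Then $\sum_Uw_U=1$. On $[h]^T$,

$$G=\sum_Uw_U\bigotimes_{i=1}^TE_{U,i},\qquad E_{U,i}=\begin{cases}I&i\in U,\\ \mathbf 1\mathbf 1^\top&i\notin U.\end{cases}$$

Consider a tensor product with nonzero zero-sum factors at positions in $U$ and all-ones factors elsewhere. It is an eigenvector with eigenvalue $\sum_{U'\supseteq U}w_{U'}h^{T-|U'|}$, which must be nonnegative. Dividing by $h^{T-|U|}$ and letting $h\to\infty$ gives $w_U\ge0$.

**Step 4: freezing influential positions.** For $F\subseteq[T]$ and $i\notin F$, put

$$I_i(F)=\sum_{U\ni i}w_U\,\zeta^{|U\setminus F|}.$$

Start from $F=\varnothing$, and add a position $i$ whenever $I_i(F)>\tau$. Each addition raises $\sum_Uw_U\zeta^{|U\setminus F|}\in[0,1]$ by more than $(1-\zeta)\tau$. The process therefore stops with $|F|\le1/((1-\zeta)\tau)$. Define

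$$f(t)=\sum_Uw_U\,t^{|U\setminus F|}.$$

Let $W$ contain $F$ and each other position independently with probability $t\le\zeta^2$. Then $\mathbb Eg(W)=f(t)$.

The events $U\subseteq W$ and $U'\subseteq W$ are independent unless $U$ and $U'$ meet outside $F$. In that case their covariance is at most $t^{|(U\cup U')\setminus F|}\le\zeta^{|U\setminus F|+|U'\setminus F|}$. Hence

$$\operatorname{Var}g(W)\le\sum_{i\notin F}I_i(F)^2\le\tau\sum_Uw_U\,|U\setminus F|\,\zeta^{|U\setminus F|}\le\frac\tau{1-\zeta}=\frac{\epsilon^2}{4M^2}.$$

**Step 5: placing the bank.** Build $M$ strings as follows. At positions in $F$, give all strings the same token. At every other position, use an independent copy of the assignment in Lemma A.1. Let $\widehat K$ be the matrix obtained by applying $f$ to the target cosines.

By Chebyshev's inequality and a union bound, $G$ is entrywise within $\epsilon$ of $\widehat K$ on these strings with probability at least $3/4$.

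The bound on $|F|$ does not depend on $T$ or $G$. So $T$ can be fixed in advance such that, with probability at least $3/4$, all agreement fractions lie in their allowed ranges. Fix an outcome with both properties.

Two core strings have cosine at most $s$, so discrimination gives

$$1-f(t_2)\ge1-f(t_1)\ge\eta-\epsilon\ge\eta/2.$$

By Step 1, some $K_V$ contains a copy of this bank on which it is entrywise within $2\epsilon$ of $\widehat K$.

**Step 6: exclusion.** Let $q$ be balanced for $K_V$ on that copy, and suppose a core trace has $q_x>6b$. Apply Lemmas A.2–A.3 at the target cosines. Each monomial $t^j$ contributes a crowding difference of at least $(1-t_2^j)(q_x-6b)$. Summing over the monomials of $f$ and using balance,

$$\frac\eta2\,(q_x-6b)\le(\widehat Kq)_x-(\widehat Kq)_y\le4\epsilon.$$

Thus every core trace has $q_x\le7b$. The counting step of Appendix A.4 now gives the claimed bounds, with constants independent of $\eta$. This contradicts the choice of $K_V$ and proves Theorem 4.3. □

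## C PROOF OF THE MATCHING GUARANTEE

Write $Q=q^\top Kq$ and $R=\sum_\ell r_\ell^2$.

**Step 1: two properties of the kernel.** For the profile $f_b$, all entries have absolute value at most one. Entries across lumps are at most $b$, because $f_b\le0$ on $[-1,0]$ and $f_b\le s^j$ on $[0,s]$.

The odd power is PSD and the even power is entrywise nonnegative, so $Q\ge\frac12\sigma^{j+1}R$. Minimality of $j$ gives $s^j\ge bs^2$, and hence $\sigma^j\ge b^\kappa\sigma^2$. With $a=\sigma^3b^\kappa/2$, we obtain

$$(Kq)_x\le r_\ell+b\quad\text{for }x\text{ in lump }\ell,\qquad Q\ge aR.\tag{5}$$

The Gaussian profile is nonnegative, at most $b$ across lumps, and between $b^{\kappa_G}$ and $1$ within them. It therefore satisfies (5) with $a=b^{\kappa_G}$. The remaining steps apply to it with $\kappa_G$ in place of $\kappa$.

**Step 2: correctness.** Let $p$ be the equilibrium. For an incorrect trace $i$ and a correct trace $x$, the first-order conditions give

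$$\frac{p_i}{p_x}=\exp\Big(-\frac{1-2\lambda\beta(K_{\rm eff}p)_x}{A}\Big)\le e^{-1/(2A)}\le S^{-2/b}.$$

The incorrect mass is thus at most $S^{1-2/b}$. In particular, $\rho\ge1/2$.

**Step 3: a floor for every strategy.** Averaging (1) over $y\sim q$ gives

$$Q-(Kq)_x=\frac{A\,(\log q_x+H[q])}{2\lambda\beta\rho}\le4A\log S\le b.$$

Together with (5), this yields $r_\ell\ge aR-2b$ for every $\ell$. Hence at least one of the following holds:

$$\text{(a)}\ \ \frac1R\ge\frac a{4b},\qquad\qquad\text{(b)}\ \ r_\ell\ge\frac{aR}2\ \text{ for every }\ell.$$

**Step 4: coverage.** Take $b=(kL)^{-1/(2-\kappa)}$. The inequality $1-(1-r)^k\ge kr/(1+kr)$ and Jensen's inequality give

$$\operatorname{cov}_k\ge\frac k{1+kR}\ge\frac12\min\Big\{k,\frac1R\Big\}.$$

In case (a), this is at least $\frac12\min\{k,a/(4b)\}$.

In case (b), we also have $\operatorname{cov}_k\ge\frac12\min\{L,kLaR/2\}$. The product of $1/R$ and $kLaR/2$ is $kLa/2$, so

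$$\operatorname{cov}_k\ge\tfrac12\min\big\{k,\ L,\ \sqrt{kLa/2}\big\}.$$

Both $a/b$ and $\sqrt{kLa}$ are constant multiples of $(kL)^{(1-\kappa)/(2-\kappa)}$. This proves (i).

**Step 5: effective number of strategies.** Take $b=1/(L\log L)$. In case (a), $N_{\rm eff}\ge1/R\ge a/(4b)$.

In case (b), put $w=LaR/4$. Summing (b) over lumps shows that $w\le1/2$. Write $r=wu+(1-w)r'$, where $u$ is uniform and $r'$ is a distribution with $r'\le2r$. Then $H[r']\ge-\log(4R)$, and concavity of entropy gives

$$N_{\rm eff}\ge L^w(4R)^{w-1}=\frac{aL}{16w}\Big(\frac{16w}a\Big)^w.$$

Now $w^w\ge1/2$. Also $a\le L^{-\kappa}$, so $a^{-w}\ge w\kappa\log L$. Therefore

$$N_{\rm eff}\ge\frac{\kappa\,aL\log L}{32}=\frac{\kappa a}{32b}.$$

In both cases $N_{\rm eff}\ge c\,b^{\kappa-1}=c\,(L\log L)^{1-\kappa}$, which proves (ii). □
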